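# Depth without Shortcuts: True Depth and Weight Movement in Tailored Rectifier Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks are widely thought to act like ensembles of shallow ones, which has motivated methods for training networks that have no shortcuts. One of the most successful is the Tailored Rectifier (TReLU) of Zhang, Botev and Martens. We ask how deep the resulting networks really are once their weights have been changed by training. Define the *true depth* of a network as the number of hidden layers that a polynomially wide ReLU network needs to match it, to inverse-polynomial accuracy, on the unit ball.

We study fully-connected, bias-free TReLU networks with $L$ layers, any width $n\ge5$, and Haar orthogonal initialization. With high probability, **every** such network whose weight matrices have moved by a total of $B$ in spectral norm has true depth $\tilde O(1+B)$. The movement may depend arbitrarily on the initialization and the data. The bound is tight: for each $\rho\le1$, with high probability some movement of at most $\rho$ per matrix produces true depth $\tilde\Omega(\rho L)$. The attainable depth is therefore set by the distance travelled, up to polylogarithmic factors in $n$ and $L$. These factors are large, so the results are asymptotic in nature.

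## 1 Introduction

Very deep networks are almost always trained with shortcut connections. Veit et al. (2016) gave evidence that this works because a residual network relies mainly on its short paths, and so is much shallower than its layer count suggests. Starting from this observation, Zhang et al. (2022) asked whether networks that are *truly* deep can be trained. Building on Deep Kernel Shaping (Martens et al., 2021), they tuned the negative slope of a Leaky ReLU to the depth of the network. The resulting TReLU networks have neither shortcuts nor normalization, and they come close to ResNets on ImageNet.

This leaves the motivating question unresolved. Every path through a vanilla network visits every layer, but each tailored layer is close to linear, and the function computed might still be shallow. The question also concerns trained networks. Kernel calculations at initialization cannot settle it, because training correlates the layers with one another.

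We determine, up to polylogarithmic factors, how much true depth a given amount of weight movement can produce. Our setting is a fully-connected network of constant width $n$ with Haar orthogonal initial weights. For bias-free TReLU networks, the results are as follows.

* **Upper bound (Theorem 1, Corollary 1).** Let $n\ge3$. On one event of high probability, every choice of weights at total spectral distance $B$ from the initialization has true depth $\tilde O(1+B)$. The approximating network is explicit and has width $2nL$. Biases are covered by an input-dependent version of the bound.
* **Lower bound (Theorem 2).** Let $n\ge5$ and $\rho\le1$. With high probability there are perturbations of rank at most six and norm at most $\rho$ in each layer that give true depth $\tilde\Omega(\rho L)$. No complexity assumption is used.
* **Training (Corollary 3).** An optimizer that moves each matrix by $O(1/L)$ per step reaches true depth at most $\tilde O(t)$ in $t$ steps. For gradient descent with step size $O(1/L)$, bounded initial loss and the usual sufficient-decrease condition, the bound is $\tilde O(\sqrt t)$.

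Removing the shortcuts therefore does not by itself make these networks deep. They can attain true depth $\tilde\Omega(L)$, but only if the average weight matrix moves by $\tilde\Omega(1)$, which is its own size up to logarithms.

## 2 Background

Norms are Euclidean for vectors and spectral for matrices. We write $\lambda=\log L$ and assume $L\ge3$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_\eta$ may also depend on $\eta$. A tilde hides powers of $\log(nL)$.

### 2.1 Tailored rectifiers

For a negative slope $\alpha\in[0,1)$, the normalized Leaky ReLU can be written as

$$\phi(z)=\gamma\,(z+\varepsilon|z|),\qquad \varepsilon=\frac{1-\alpha}{1+\alpha},\qquad \gamma=(1+\varepsilon^2)^{-1/2}.$$

Its local C map (Zhang et al., 2022, Lemma 1) is

$$\mathcal C(u)=u+\frac{2\varepsilon^2}{\pi(1+\varepsilon^2)}\,\nu(u),\qquad \nu(u)=\sqrt{1-u^2}-u\cos^{-1}u .$$

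TReLU fixes $\eta\in(0,1)$ and chooses $\alpha$ so that the $L$-fold iterate of $\mathcal C$ sends $0$ to $\eta$. This is possible for all large $L$. The iterates increase from $0$ to $\eta$, and $\nu$ decreases from $\nu(0)=1$. Summing the increments gives

$$\pi\eta/2\le L\varepsilon^2\le\pi\eta/\nu(\eta).\tag{1}$$

We consider the network $f(x)=x^L$, where $x^0=x\in\mathbb R^n$ and

$$h^l=(W_l+\Delta_l)x^l+b_l,\qquad x^{l+1}=\phi(h^l),\qquad 0\le l<L.\tag{2}$$

The initial weights $W_l$ are independent and Haar distributed on $O(n)$. The displacements $\Delta_l$ and the biases $b_l$ are arbitrary. The *movement* is

$$B=\sum_{l=0}^{L-1}\|\Delta_l\|,\qquad B(x)=B+\sum_{l=1}^{L-1}\frac{\|b_l\|}{\|h^{l-1}\|},$$

with $0/0=0$. In a bias-free network, $B(x)=B$.

### 2.2 True depth

Fix an exponent $\kappa\ge10$. The *true depth* $\operatorname{depth}(f)$ is the least $k\ge1$ for which some ReLU network $\hat f$, with at most $k$ hidden layers of width at most $(nL)^\kappa$, satisfies

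$$\sup_{\|x\|\le1}\|\hat f(x)-f(x)\|\le(nL)^{-\kappa}.$$

The weights of $\hat f$ are unrestricted. A limit on its width is needed because one hidden layer is already universal.

## 3 Existing Results and Their Limitations

**Ensembles and scaling limits.** The path picture of Veit et al. (2016) rests on experiments, and Dherin and Munn (2025) develop it into an expansion of the residual network. Zhang et al. (2022) show that a Leaky ReLU network has the same C map as a rescaled ResNet. Li et al. (2022) and Li and Nica (2024) derive the corresponding covariance limits, and the latter point out that this agreement need not persist during training. Daniely et al. (2023) approximate random networks by low-degree polynomials. These kernel and approximation results concern untrained weights.

**Linearization.** Analyses such as that of Allen-Zhu et al. (2019) control a whole neighbourhood of the initialization. They require the width to be a large polynomial in the depth, and the representations to change very little. Here the width may stay fixed as $L$ grows, and a movement of $B=1$ can already change the representations by a constant fraction of their norm.

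**Parallel evaluation.** Solving for all layers at once by an iterative method is an established idea (Kirby et al., 2020; Danieli et al., 2023). Anari et al. (2024) analyse the Picard iteration, which we also use, for Langevin sampling. The closest general guarantees that we know of are those of Gonzalez et al. (2025), who bound the convergence of parallel Newton iterations. They assume bounds on products of Jacobians along all trajectories, and their quadratic convergence result needs Lipschitz Jacobians. The Jacobians of (2) are discontinuous, and controlling their products after training is the main difficulty. The textbook Picard estimate adds up the Lipschitz constants of the layers. It gives depth $\tilde O(L\varepsilon+B)=\tilde O(\sqrt L+B)$ for TReLU, and our upper bound removes the $\sqrt L$.

**Borrowed ideas.** We use the sewing argument of Young (1936) and Gubinelli (2004), and the description of a solution by its local Euler approximations due to Davie (2008). Treating anticipating perturbations by chaining goes back to Davie (2007). Our lower bound counts oscillations as in Telgarsky (2016), and generates them with a map of the type introduced by Lozi (1978). See Chatziafratis et al. (2020) for the link between chaos and depth separation. The factorization of a matrix into near-identity factors is as in Hardt and Ma (2017).

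## 4 The True Depth of Tailored Rectifier Networks

### 4.1 An exact residual form

Put $U_l=W_l\cdots W_0$ and $U_{-1}=I$. The matrices $U_0,\dots,U_{L-1}$ are again independent and Haar distributed. Define

$$g_l(y)=\varepsilon\,U_l^\top|U_ly|,\qquad A_l=U_l^\top\Delta_lU_{l-1},\qquad z_l=\gamma^{-l}U_{l-1}^\top x^l,\qquad X_l=\gamma^{-l}U_l^\top h^l .$$

Substitution in (2) gives

$$X_l=(I+A_l)z_l+\gamma^{-l}U_l^\top b_l,\qquad z_{l+1}=X_l+g_l(X_l).\tag{3}$$

Setting $X_L=z_L$, we have $f(x)=\gamma^LU_{L-1}X_L$ and

$$X_{l+1}=X_l+g_l(X_l)+a_l(X_l).\tag{4}$$

Here $a_{L-1}=0$, and for $l<L-1$,

$$a_l(y)=A_{l+1}\big(y+g_l(y)\big)+\gamma^{-l-1}U_{l+1}^\top b_{l+1}.$$

Thus, at every value of its parameters, the vanilla network is a residual network. The branches $g_l$ depend only on the initialization, and training adds the drift $a_l$.

We evaluate (4) by updating all the layers simultaneously:

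$$Y^0=0,\qquad Y^{k+1}_t=X_0+\sum_{l<t}(g_l+a_l)(Y^k_l),\qquad f_k(x)=\gamma^LU_{L-1}Y^k_L.\tag{5}$$

The array $Y^1$ is affine in $x$. For $k\ge1$, the $2nL$ numbers $\mathrm{ReLU}(\pm U_lY_l^k)$, $l<L$, linearly determine each $Y^k_l$, each $g_l(Y_l^k)$, and $X_0=Y_0^k$. So $Y^{k+1}$ is affine in them. Hence $f_k$ is a vanilla ReLU network with $k-1$ hidden layers of width $2nL$.

### 4.2 Movement bounds depth

**Theorem 1.** *Let $n,L\ge3$ and $\alpha\in[0,1)$. With probability at least $1-L^{-n}$ over $W_0,\dots,W_{L-1}$, the following holds simultaneously for all displacements, all biases, all inputs with $B(x)<\infty$, and all $k\ge1$:*

$$\|f_k(x)-f(x)\|\le 2^{-k+C\,(1+L\varepsilon^2+B(x))\log^{14}L}\;\|h^0\|.$$

The tailoring condition (1) is what keeps the term $L\varepsilon^2$ bounded. Without biases, $\|h^0\|\le1+B$ on the unit ball, which gives the following.

**Corollary 1.** *On the event of Theorem 1, every bias-free TReLU network satisfies*

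$$\operatorname{depth}(f)\le C_\eta(1+B)\log^{14}L+2\kappa\log(nL).$$

We outline the proof, which is in Appendix B. At initialization, the derivatives of the $g_l$ along the trajectory are martingale differences. Their sum over $m$ layers then has size about $\varepsilon\sqrt m$ rather than $\varepsilon m$. After training, $X_l$ can depend on $U_l$ and on all later layers, and the drift could steer the trajectory so that these derivatives line up.

We show that it can do so only to a limited extent. On any interval of layers, the trajectory is close to a member of a family of non-anticipating paths with only $3n$ parameters, and a union bound covers this family. Passing from an interval to its two halves incurs an error which is a product of two square roots. One comes from cancellation across layers, and the other from the fraction of units that change sign. Each dyadic scale therefore contributes a comparable amount, and there are only $O(\log L)$ scales. On intervals of length $O(1/\varepsilon)$ we count the sign changes directly.

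### 4.3 Movement can create depth

**Theorem 2.** *Consider a bias-free TReLU network with $n\ge5$ and $L\ge C_\eta$, and let $C_\eta\log^4(nL)/L\le\rho\le1$. With probability at least $1-4/L$, there are displacements with $\|\Delta_l\|\le\rho$ and $\operatorname{rank}\Delta_l\le6$ that have the following property. Every ReLU network with $k$ hidden layers of width at most $w$ that is within $(nL)^{-10}$ of $f$ on the unit ball satisfies*

$$k\ge\frac{c\,\rho L}{\log(nL)\,\log(w+1)}.$$

The proof is in Appendix C. The two theorems match, both in the spectral norm and in the Euclidean norm on parameters.

**Corollary 2.** *Fix $\eta$ and $\kappa$, and consider bias-free TReLU networks with $n\ge5$ and $L\ge C_\eta$. For each $\rho\le1$ and each $R\le\sqrt L$, with probability $1-O(1/L)$,*

$$\max_{\max_l\|\Delta_l\|\le\rho}\operatorname{depth}(f)=\tilde\Theta(1+\rho L),\qquad \max_{\sum_l\|\Delta_l\|_F^2\le R^2}\operatorname{depth}(f)=\tilde\Theta(1+R\sqrt L).$$

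*Proof.* On these two sets $B\le\rho L$ and $B\le R\sqrt L$ respectively, so Corollary 1 gives the upper bounds. Theorem 2 gives the lower bounds, with $\rho=R/\sqrt{6L}$ in the second case. When $\rho$ is below the range of Theorem 2, the bound $\operatorname{depth}(f)\ge1$ suffices. ∎

### 4.4 The role of the optimizer

The natural size of a per-layer update in this architecture is $1/L$, since multiplying every matrix by $1+\rho$ multiplies a bias-free network by $(1+\rho)^L$. Corollary 1 is uniform in the weights, so it applies to any data, loss and source of randomness.

**Corollary 3.** *On the event of Theorem 1, train a bias-free TReLU network for $t$ steps, with parameters $\theta_0,\dots,\theta_t$.*

1. *If each step changes each matrix by at most $s/L$ in spectral norm, then $\operatorname{depth}(f)=\tilde O(1+st)$.*
2. *If a loss $\mathcal L\ge0$ satisfies $\mathcal L(\theta_{j+1})\le\mathcal L(\theta_j)-\|\theta_{j+1}-\theta_j\|^2/(2s)$ at every step, then*
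$$\operatorname{depth}(f)=\tilde O\big(1+\sqrt{sLt\,\mathcal L(\theta_0)}\big).$$

*Proof.* In the first case $B\le st$. In the second, Cauchy–Schwarz gives
$$B^2\le L\|\theta_t-\theta_0\|^2\le Lt\sum_j\|\theta_{j+1}-\theta_j\|^2\le2sLt\,\mathcal L(\theta_0).\qquad∎$$

The hypothesis of part 2 is the standard sufficient-decrease condition for gradient descent with step size $s$. Under it, with $s=O(1/L)$ and bounded initial loss, reaching true depth $d$ takes $\tilde\Omega(d^2)$ steps. Additional layers affect this bound only through logarithms.

## 5 Conclusions

Near its orthogonal initialization, a bias-free TReLU network computes a shallow function, however its weights were chosen. The largest true depth available at movement $B\le L$ is $\tilde\Theta(1+B)$. For these networks, the question of whether truly deep models can be trained thus requires knowing whether an optimizer can usefully move the weights a long way.

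The results have limits. The exponent 14 is not optimized, and Theorem 1 gives no numerical information at 50 or 101 layers. We do not treat convolutions, Gaussian initialization or smooth activations. Theorem 2 uses inverse-polynomial accuracy. It shows that deep weights exist at the stated distance, and does not show that training finds them.

## A Background

An *interval* is a nonempty set $J=[s,t)$ of consecutive layers, and a *path* on $J$ is a sequence $Y_s,\dots,Y_t\in\mathbb R^n$. To *bisect* an interval is to split it into two intervals whose lengths differ by at most one. Repeated bisection reaches single layers within $\lceil\log_2L\rceil\le3\lambda$ levels.

### A.1 Rows of Haar matrices

Let $v_{li}$ be $\sqrt n$ times the $i$-th row of $U_l$, so that $\sum_i\langle v_{li},y\rangle^2=n\|y\|^2$. Let $v$ be uniform on the sphere of radius $\sqrt n$. For $n\ge3$ and a unit vector $p$, we have the standard bounds

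$$\Pr(|\langle v,p\rangle|>t)\le2e^{-t^2/2},\qquad \Pr(|\langle v,p\rangle|\le t)\le t.\tag{6}$$

We also use the Brascamp–Lieb inequality on the orthogonal group (Barthe et al., 2011, Proposition 11, applied to singletons). For every measurable $F\ge0$,

$$\mathbb E\prod_{i=1}^nF(v_{li})\le\big(\mathbb E\,F(v)^2\big)^{n/2}.\tag{7}$$

It is stated there for $SO(n)$, with a separate function for each column. Transposing, and negating one row on the other component of $O(n)$, gives (7).

**Lemma 1.** *For $l\in J$, let $\psi_l$ be a function determined by $U_0,\dots,U_{l-1}$. Suppose that $|\psi_l|\le a$, $\mathbb E_v\psi_l(v)=0$ and $\mathbb E_v\psi_l(v)^2\le\sigma^2$. Then for every $y>0$, with probability at least $1-2e^{-ny}$,*

$$\frac1n\Big|\sum_{l\in J}\sum_i\psi_l(v_{li})\Big|\le3\sigma\sqrt{|J|y}+2ay.$$

*Proof.* For $0<\vartheta\le1/(2a)$ we have $\mathbb E_ve^{\pm2\vartheta\psi_l(v)}\le e^{4\vartheta^2\sigma^2}$. Applying (7) conditionally, one layer at a time, gives
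$$\mathbb E\exp\Big(\pm\vartheta\sum_{l,i}\psi_l(v_{li})\Big)\le e^{2\vartheta^2\sigma^2n|J|}.$$
Markov's inequality gives the bound $2\vartheta\sigma^2|J|+y/\vartheta$ with the stated probability. Take $\vartheta=\min\{1/(2a),\sqrt{y/(2\sigma^2|J|)}\}$. ∎

### A.2 Discrete sewing

Give each layer a positive weight, and let $\omega(J)=\omega(s,t)$ be the total weight of $J=[s,t)$. For a path $Y$ on $K$, put

$$[Y]_K=\max_{[s,t)\subseteq K}\frac{\|Y_t-Y_s\|}{\sqrt{\omega(s,t)}}.$$

**Lemma 2.** *(a) Suppose that vectors $\Xi_{s,t}$ satisfy $\|\Xi_{s,t}-\Xi_{s,u}-\Xi_{u,t}\|\le H\omega(s,t)$ for all $s<u<t$ with $[s,t)\subseteq K$. Then on every such interval,*

$$\Big\|\sum_{l=s}^{t-1}\Xi_{l,l+1}-\Xi_{s,t}\Big\|\le3\lambda H\omega(s,t).$$

*(b) Suppose that matrices $M_l$ satisfy $\|\sum_{l\in J}M_l\|\le H\sqrt{\omega(J)}$ for all intervals $J\subseteq K$. Then for every path $Y$ on $K$ and every $[s,t)\subseteq K$,*

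$$\Big\|\sum_{l=s}^{t-1}M_lY_l\Big\|\le H\|Y_s\|\sqrt{\omega(s,t)}+3\lambda H[Y]_K\,\omega(s,t).$$

*Proof.* For (a), bisect repeatedly. By additivity of $\omega$, the errors at any one level total at most $H\omega(s,t)$. For (b), apply (a) to $\Xi_{s,t}=\sum_{l=s}^{t-1}M_lY_s$. Its defect is $\sum_{l=u}^{t-1}M_l(Y_s-Y_u)$, which has norm at most $H[Y]_K\omega(s,t)$. ∎

## B Technical Results and Proof of Theorem 1

### B.1 An event that depends only on the initialization

Put $G_J=\sum_{l\in J}g_l$ and

$$D_l(y)=\varepsilon\,U_l^\top\operatorname{diag}\big(\operatorname{sgn}(U_ly)\big)U_l,\qquad \operatorname{sgn}0=0.$$

The map $g_l$ is positively homogeneous and $\varepsilon$-Lipschitz. Away from finitely many hyperplanes, its derivative is the symmetric matrix $D_l(y)$.

An *Euler path* on an interval starting at $s$ is a path of the form

$$E_l=y_0+G_{[s,l)}(y_1)+G_{[s,l)}(y_2),$$

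where an empty sum is zero. It is *admissible* if $\|y_1\|,\|y_2\|\le2$ and $\frac14\le\|E_l\|\le2$ for all $l$. The restriction of an admissible Euler path to a subinterval is again one. For fixed $y_0,y_1,y_2$, the vector $E_l$ is determined by $U_0,\dots,U_{l-1}$.

Let $\tau=\sqrt{2\lambda}$, $q(t)=\min\{t^2,4\tau^2\}$ and $\chi(t)=\max\{-1,\min\{1,Lt\}\}$. Define

$$S_J(E,p)=\frac1n\sum_{l\in J}\sum_iq(\langle v_{li},p\rangle)\,\chi(\langle v_{li},E_l\rangle),$$

$$\mathcal N_J(E,r)=\frac1n\#\{(l,i):l\in J,\ |\langle v_{li},E_l\rangle|\le r\}.$$

**Lemma 3.** *With probability at least $1-L^{-n}$, the following hold for all $w\in\mathbb R^n$, all intervals $J$, all admissible Euler paths $E,E'$ on $J$, all unit vectors $p$ and all $r\ge0$:*

$$\sum_{l<L}\sum_i\big(|\langle v_{li},w\rangle|-\tau\|w\|\big)_+^2\le Cn\lambda\|w\|^2,\tag{E1}$$

$$\mathcal N_J(E,r)\le C(r|J|+\lambda),\tag{E2}$$

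$$|S_J(E,p)|\le C\lambda^2\sqrt{|J|},\tag{E3}$$

$$|S_J(E,p)-S_J(E',p)|\le C\lambda^2\Big(1+\sqrt{|J|\max_{l\in J}\|E_l-E_l'\|}\Big).\tag{E4}$$

*Proof.* Fix $L^{-5}$-nets of the unit sphere and of the ball of radius 2, each with at most $L^{7n}$ points.

*(E1).* For a unit vector $w$, let $F(v)=(|\langle v,w\rangle|-\tau)_+^2$. By (6),

$$\mathbb Ee^{F(v)/4}\le1+2e^{-\tau^2/2}\int_0^\infty\tfrac t2e^{-t^2/4}\,dt=1+2/L.$$

By (7), $\mathbb E\exp\big(\frac18\sum_{l,i}F(v_{li})\big)\le e^n$. Markov's inequality and a union bound give (E1) on the net, with failure probability at most $L^{-n}/2$. The square root of the left side of (E1) is $\sqrt{nL}$-Lipschitz on the sphere. So the bound extends to all unit vectors, and by homogeneity to all $w$.

*(E2)–(E4) on the nets.* Take $p$ and the parameters of $E,E'$ from the nets, without requiring admissibility. Take $r,d\in\{1/L,2/L,\dots,5\}$. Together with $J$, there are at most $L^{Cn}$ choices. We apply Lemma 1 to three functions for each choice, with $y=C\lambda$ large enough that the total failure probability is at most $L^{-n}/2$. Each function is multiplied by the indicator of $\|E_l\|\ge\frac18$, which is determined by the earlier layers.

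1. Take $\mathbf 1\{|\langle v,E_l\rangle|\le r\}$ minus its mean. By (6), the mean and the variance are at most $8r$, and $a=1$. The resulting bound on the uncentred sum is $C(r|J|+\lambda)$.
2. Take $q(\langle v,p\rangle)\chi(\langle v,E_l\rangle)$. This is odd in $v$, and $a=\sigma=8\lambda$. The bound is $C\lambda^2\sqrt{|J|}$.
3. Take $q(\langle v,p\rangle)\,[\chi(\langle v,E_l\rangle)-\chi(\langle v,E'_l\rangle)]\,\mathbf 1\{\|E_l-E'_l\|\le d\}$. This is odd and bounded by $16\lambda$. It vanishes unless $|\langle v,E_l\rangle|\le1/L+\tau d$ or $|\langle v,E_l-E_l'\rangle|>\tau d$. By (6), we may take $\sigma^2=C\lambda^2(\tau d+1/L)$. The bound is $C\lambda^2(1+\sqrt{|J|d})$.

*Leaving the nets.* Given admissible paths and a unit vector, round their parameters to the nets. Each $E_l$ moves by at most $(1+2L)L^{-5}\le L^{-3}$, so the rounded paths have norm at least $\frac18$ throughout. Take $d$ to be the least grid point that is at least the largest distance between the two rounded paths. Then all the added indicators equal one, and $d\le\max_l\|E_l-E_l'\|+2/L$.

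The function $\chi$ is $L$-Lipschitz, $q$ is $4\tau$-Lipschitz and at most $8\lambda$, and $\frac1n\sum_i|\langle v_{li},y\rangle|\le\|y\|$. So rounding changes $S_J$ by at most $C$, which proves (E3) and (E4).

Finally, in each layer at most $nL^{-4}$ of the numbers $\langle v_{li},E_l\rangle$ change by more than $1/L$. This proves (E2) for $r\le1$, after increasing $r$ by at most $2/L$. For $r>1$ it is trivial. ∎

The rest of Appendix B is deterministic, and assumes (E1)–(E4).

For any path $Z$, define $T_J(Z,p)$ in the same way as $S_J$, with $\operatorname{sgn}$ in place of $\chi$. We have
$$p^\top D_l(y)p=\frac\varepsilon n\sum_i\langle v_{li},p\rangle^2\operatorname{sgn}\langle v_{li},y\rangle$$
and $0\le t^2-q(t)\le4(|t|-\tau)_+^2$. Thus (E1) gives

$$\Big|\sum_{l\in J}p^\top D_l(Z_l)p-\varepsilon T_J(Z,p)\Big|\le C\lambda\varepsilon.\tag{8}$$

A constant path $E$ equal to a unit vector $y$ is admissible, and
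$$|T_J(E,p)-S_J(E,p)|\le8\lambda\,\mathcal N_J(E,1/L)\le C\lambda^2.$$
With (8) and (E3), this gives $\|\sum_{l\in J}D_l(y)\|\le C\lambda^2\varepsilon\sqrt{|J|}$. The map $G_J$ is continuous, piecewise linear and positively homogeneous, so

$$\|G_J(y)-G_J(y')\|\le C\lambda^2\varepsilon\sqrt{|J|}\,\|y-y'\|\qquad\text{for all }y,y'.\tag{9}$$

### B.2 Cancellation along trained trajectories

Fix the displacements, the biases and an input with $B(x)<\infty$. Put $\beta_l=2\|\Delta_{l+1}\|+2\|b_{l+1}\|/\|h^l\|$ for $l<L-1$, and $\beta_{L-1}=0$. Since $\varepsilon\le1$ and $\gamma^{-1}\le2$,

$$a_l\text{ is }\beta_l\text{-Lipschitz},\qquad\|a_l(0)\|\le\beta_l\|X_l\|,\qquad\sum_l\beta_l\le2B(x).\tag{10}$$

For the rest of Appendix B, set

$$\omega(J)=\sum_{l\in J}(\varepsilon^2+\beta_l).$$

In particular, $\varepsilon\sqrt{|J|}\le\sqrt{\omega(J)}$. The next lemma is the central estimate. It makes no independence assumption on $Z$.

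**Lemma 4.** *Let $Z$ be a path on $K$, where $\omega(K)\le1$, and let $H\ge1$. Suppose that every $J=[s,t)\subseteq K$ has an admissible Euler path $E^J$ with $E^J_s=Z_s$ and $[Z-E^J]_J\le H\sqrt{\omega(J)}$. Then*

$$\Big\|\sum_{l\in K}D_l(Z_l)\Big\|\le C\lambda^2\sqrt{\omega(K)}+C\lambda^3H\omega(K).$$

*Proof.* The matrix is symmetric. By (8), it suffices to bound $\varepsilon|T_K(Z,p)|$ for each unit vector $p$, which we omit from the notation. The hypothesis gives $\|Z_l-E_l^J\|\le H\omega(J)$ on $J$.

Build a tree with root $K$ by bisecting every interval longer than $2/\varepsilon$. Each non-root node has length greater than $2/(3\varepsilon)$, so

$$\varepsilon\cdot\#\{\text{nodes}\}\le\varepsilon(2+3\varepsilon|K|)\le5\sqrt{\omega(K)}.\tag{11}$$

Write $\hat J$ for the parent of $J$. Telescoping gives

$$T_K(Z)=S_K(E^K)+\sum_{J\ne K}\big[S_J(E^J)-S_J(E^{\hat J})\big]+\sum_{J\text{ leaf}}\big[T_J(Z)-S_J(E^J)\big].\tag{12}$$

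*The root.* By (E3), $\varepsilon|S_K(E^K)|\le C\lambda^2\sqrt{\omega(K)}$.

*The first sum.* On $J$, the paths $E^J$ and $E^{\hat J}$ differ by at most $2H\omega(\hat J)$. By (E4),

$$\varepsilon\,|S_J(E^J)-S_J(E^{\hat J})|\le C\lambda^2\big(\varepsilon+\sqrt H\,\omega(\hat J)\big).$$

The weights $\omega(\hat J)$ total at most $6\lambda\,\omega(K)$. By (11), this sum contributes at most $C\lambda^2\sqrt{\omega(K)}+C\lambda^3\sqrt H\,\omega(K)$.

*The leaves.* Fix a leaf $J$, and put $R=Z-E^J$ and $\varrho=H\omega(J)$. Continue bisecting $J$ down to single layers. For each right child $P$ in this subdivision, let $w_P=R_{\min P}-R_{\min\hat P}$. Since $R_{\min J}=0$, each $R_l$ with $l\in J$ is the sum of $w_P$ over the right children that contain $l$. There are at most $3\lambda$ of these.

The hypothesis gives $\|w_P\|^2\le H^2\omega(J)\,\omega(\hat P)$. Hence

$$\|w_P\|\le\varrho,\qquad\sum_P\|w_P\|^2\le3\lambda\varrho^2.$$

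Call a unit $(l,i)$ *exceptional* if $|\langle v_{li},w_P\rangle|>2\tau\varrho$ for some right child $P\ni l$. By (E1), the number of exceptional units is at most

$$\sum_P\frac{Cn\lambda\|w_P\|^2}{\tau^2\varrho^2}\le Cn\lambda.$$

Every other unit has $|\langle v_{li},R_l\rangle|\le6\lambda\tau\varrho$. For such a unit, $\operatorname{sgn}\langle v_{li},Z_l\rangle=\chi(\langle v_{li},E^J_l\rangle)$ unless $|\langle v_{li},E_l^J\rangle|\le6\lambda\tau\varrho+1/L$. Using (E2), $q\le8\lambda$ and $\varepsilon|J|\le2$, we obtain

$$\varepsilon\,|T_J(Z)-S_J(E^J)|\le C\varepsilon\lambda\big(\lambda+\lambda\tau\varrho|J|\big)\le C\lambda^2\varepsilon+C\lambda^{5/2}H\omega(J).$$

Summing over the leaves with (11), and inserting the three bounds in (12), proves the lemma. ∎

### B.3 Contraction on intervals of small weight

Let $\omega_0=c_0\lambda^{-14}$, where $c_0\le1$ is a small absolute constant chosen in Lemma 6. The constants $C$ in this subsection do not depend on $c_0$.

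Fix an interval $K$ starting at $s_0$, with $\omega(K)\le\omega_0$. For a path $Y$ on $K$, define

$$\|Y\|_K=\|Y_{s_0}\|+\sqrt{\omega_0}\,[Y]_K,\qquad(\Gamma Y)_t=\sum_{l=s_0}^{t-1}(g_l+a_l)(Y_l).$$

Then $\max_l\|Y_l\|\le\|Y\|_K$, and $X=X_{s_0}+\Gamma X$ on $K$.

**Lemma 5.** *Let $J\subseteq K$ start at $s$, and put $R_t=(\Gamma Y)_t-(\Gamma Y)_s-G_{[s,t)}(Y_s)$. Then*

$$[R]_J\le C\lambda^3\omega_0^{-1/2}\big(\|Y\|_K+\|X\|_K\big)\sqrt{\omega(J)}.\tag{13}$$

*Consequently, with $\theta=C\lambda^3\sqrt{\omega_0}$,*

$$\|\Gamma Y\|_K\le\theta\big(\|Y\|_K+\|X\|_K\big).\tag{14}$$

*Proof.* For $[u,t)\subseteq J$,

$$R_t-R_u=\sum_{l=u}^{t-1}\big(g_l(Y_l)-g_l(Y_u)\big)+\big(G_{[u,t)}(Y_u)-G_{[u,t)}(Y_s)\big)+\sum_{l=u}^{t-1}a_l(Y_l).$$

By (9), Lemma 2(a) applies to $\Xi_{u,t}=G_{[u,t)}(Y_u)$ with $H=C\lambda^2[Y]_K$. So the first term has norm at most $C\lambda^3[Y]_K\,\omega(u,t)$. By (9), the second has norm at most $C\lambda^2[Y]_K\sqrt{\omega(u,t)\,\omega(J)}$. By (10), the third has norm at most $(\|Y\|_K+\|X\|_K)\,\omega(u,t)$. This proves (13).

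For (14), take $J=K$. By (9), $[\Gamma Y]_K\le[R]_K+C\lambda^2\|Y_{s_0}\|$, and $(\Gamma Y)_{s_0}=0$. ∎

**Lemma 6.** *If $c_0$ is small enough, then $\|X\|_K\le\frac54\|X_{s_0}\|$. Moreover, let $Y,Y'$ be paths on $K$ such that $Y=Y_{s_0}+\Gamma Y'$ or $Y=0$. Then*

$$\|\Gamma Y-\Gamma X\|_K\le\tfrac18\,e,\qquad\text{where } e=\max\{\|Y-X\|_K,\|Y'-X\|_K\}.$$

*Proof.* Put $r=\|X_{s_0}\|$, and take $c_0$ small enough that $\theta\le1/168$. By (14), $\|X\|_K\le r+2\theta\|X\|_K$. Hence $\|X\|_K\le5r/4$, and $\|X_l-X_{s_0}\|\le r/4$ along the path.

Suppose first that $e\ge r/4$, which includes the case $Y=0$. Then (14) gives

$$\|\Gamma Y-\Gamma X\|_K\le\theta\big(\|Y\|_K+3\|X\|_K\big)\le\theta(e+5r)\le21\theta e\le e/8.$$

Now suppose that $e<r/4$. For $\mu\in[0,1]$, let $Z^\mu=((1-\mu)X+\mu Y)/r$. Then $\frac12\le\|Z^\mu_l\|\le\frac32$. For $J\subseteq K$ starting at $s$, put

$$E^J_l=Z^\mu_s+G_{[s,l)}\big((1-\mu)X_s/r\big)+G_{[s,l)}\big(\mu Y'_s/r\big).$$

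Apply (13) to $X$ and to $Y'$, both of which have norm at most $3r/2$. By positive homogeneity,
$$[Z^\mu-E^J]_J\le H\sqrt{\omega(J)},\qquad H=C\lambda^3\omega_0^{-1/2}.$$
For small $c_0$ we have $H\omega_0\le\frac14$, so $E^J$ is admissible. Lemma 4 therefore applies on every subinterval $J$ of $K$. Averaging over $\mu$ gives

$$\Big\|\sum_{l\in J}M_l\Big\|\le C\lambda^6\sqrt{\omega(J)},\qquad\text{where } M_l=\int_0^1D_l(Z_l^\mu)\,d\mu .$$

The scalar identity $|y|-|x|=(y-x)\int_0^1\operatorname{sgn}(x+\mu(y-x))\,d\mu$ shows that $g_l(Y_l)-g_l(X_l)=M_l(Y_l-X_l)$. Use Lemma 2(b) for these terms and (10) for the terms $a_l(Y_l)-a_l(X_l)$. This gives $[\Gamma Y-\Gamma X]_K\le C\lambda^7\|Y-X\|_K$. Hence

$$\|\Gamma Y-\Gamma X\|_K\le C\lambda^7\sqrt{\omega_0}\,e=C\sqrt{c_0}\,e,$$

which is at most $e/8$ for small $c_0$. ∎

### B.4 Proof of Theorem 1

Partition the layers from left to right as follows. If the next layer has weight above $\omega_0$, make it a block by itself. Otherwise take the longest interval of weight at most $\omega_0$. Any two consecutive blocks have total weight above $\omega_0$, so the number of blocks satisfies

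$$N\le1+2\big(L\varepsilon^2+2B(x)\big)/\omega_0.$$

Say that a position $s$ *has constant* $A$ if $\|Y^k_s-X_s\|\le A2^{-k}$ for all $k\ge0$. Position $0$ has constant $\|X_0\|=\|h^0\|$. Suppose that the start of a block $K$ has constant $A$.

*Blocks with $\omega(K)\le\omega_0$.* Put $e_k=\|Y^k-X\|_K$ and $e_{-1}=e_0$. By (5) and Lemma 6,

$$e_0\le\tfrac54A,\qquad e_{k+1}\le A2^{-k-1}+\tfrac18\max\{e_k,e_{k-1}\}.$$

Induction gives $e_k\le4A2^{-k}$. So the end of the block has constant $4A$.

*Single layers $K=\{l\}$.* We have $\|X_{l+1}\|\le(2+2\beta_l)\|X_l\|$ and

$$\|Y^{k+1}_{l+1}-X_{l+1}\|\le\|Y_l^{k+1}-X_l\|+(1+\beta_l)\|Y^k_l-X_l\|.$$

So the end of the block has constant $(3+2\beta_l)A\le4e^{\beta_l}A$.

It follows that position $L$ has constant $4^Ne^{2B(x)}\|h^0\|$. Since $\gamma\le1$, this is the claimed bound. The only probabilistic input was Lemma 3, whose event does not involve the displacements, the biases or the input. ∎

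## C Proof of Theorem 2

We work in the coordinates (3), with no biases. Choosing $A_l$ is equivalent to choosing $\Delta_l$, and the two have the same norm and rank. By (1), we may assume that $1/L\le\varepsilon\le1/2$.

Put $\Lambda=\log(nL)$ and $m=\lceil C_1\Lambda/\rho\rceil$, where $C_1$ is a large absolute constant. Divide the layers into $d=\lfloor L/(2m)\rfloor\ge c\rho L/\Lambda$ *stages* of length $2m$, followed by fewer than $2m$ leftover layers. We will make each stage apply one step of a chaotic planar map to a small signal carried by a reference trajectory.

### C.1 A reference trajectory

Fix $\bar z_0$ of norm $\frac12$, and define

$$\bar X_l=Q_l\bar z_l,\qquad \bar z_{l+1}=\bar X_l+g_l(\bar X_l),$$

where the rotations $Q_l$ are as follows. Let $u_l$ be the first row of $U_l$. The *kink layer* of a stage is the first layer in its second half with $|\langle u_l,\bar z_l\rangle|\le\rho\|\bar z_l\|/2$. At that layer, $Q_l$ is the smallest rotation in the plane of $u_l$ and $\bar z_l$ that makes $\bar X_l$ orthogonal to $u_l$. At all other layers $Q_l=I$.

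The matrix $Q_l-I$ has rank at most 2 and norm at most $\rho$. At a kink layer, the rotation sets the first coordinate of $U_l\bar z_l$ to zero and multiplies the others by a common factor of at least one.

Write $\bar D_l=D_l(\bar X_l)$. Each of the following events has probability at least $1-1/L$.

1. *Every stage has a kink layer.* The vector $\bar z_l$ is independent of $U_l$, and a coordinate of a uniform unit vector has a symmetric unimodal density on $[-1,1]$. So each candidate layer succeeds with conditional probability at least $\rho/2$. The failure probability is at most $Le^{-m\rho/2}$.

2. *For every $l$, all coordinates of $U_l\bar z_l$ have magnitude at least $(nL)^{-2}\|\bar z_l\|$.* This follows from (6) and a union bound.

3. *For every interval $J$, $\|\sum_{l\in J}\bar D_l\|\le C\varepsilon\sqrt{\Lambda|J|}$.* Replacing $U_l$ by $-U_l$ preserves $Q_l$ and negates $\bar D_l$. So the $\bar D_l$ are symmetric martingale differences of norm at most $\varepsilon$. The matrix Azuma inequality (Tropp, 2012, Theorem 7.1) gives
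$$\Pr\Big(\Big\|\sum_{l\in J}\bar D_l\Big\|\ge t\Big)\le2n\exp\big(-t^2/(8\varepsilon^2|J|)\big),$$
and we take a union bound over $J$.

4. *$\gamma^L\|\bar z_L\|\ge1/L$.* We have $\gamma^2\|\bar z_{l+1}\|^2=\|\bar z_l\|^2(1+y_l)$, where $y_l=2\gamma^2\langle\bar X_l,g_l(\bar X_l)\rangle/\|\bar X_l\|^2$. By the same symmetry, the $y_l$ are martingale differences, with $|y_l|\le2\gamma^2\varepsilon\le\frac45$. Azuma's inequality, the bound $\log(1+y_l)\ge y_l-C\varepsilon^2$ and (1) give $\log(\gamma^L\|\bar z_L\|)\ge-C_\eta\sqrt\lambda$. This is at least $-\lambda$ for large $L$.

Assume from now on that all four events hold.

Let $Y_{l+1}=(I+\bar D_l)Y_l$ on an interval $J$ that starts at $s$ and has length at most $2m$. Apply Lemma 2(b) with $\omega(J)=\varepsilon^2|J|$ and $H=C\sqrt\Lambda$. It gives

$$[Y]_J\le H\|Y_s\|+4\lambda H\sqrt{\omega(J)}\,[Y]_J.$$

By (1) and the lower bound on $\rho$, we have $4\lambda H\sqrt{\omega(J)}\le\frac12$ once $C_\eta$ is large. Thus $\|Y_l-Y_s\|\le\|Y_s\|/4$. In other words, every product of at most $2m$ consecutive matrices $I+\bar D_l$ is within $\frac14$ of $I$.

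Put $F_l=(I+\bar D_l)Q_l$, so that $F_l\bar z_l=\bar z_{l+1}$. Each stage contains at most one nontrivial $Q_l$. Hence consecutive products of the $F_l$, within a stage or within the leftover layers, have singular values in $[\frac12,2]$.

### C.2 Small signals

Let $V_l=\bar z_l^\perp$, with orthogonal projection $\Pi_l$. Define $P_{s,t}:V_s\to V_t$ by

$$P_{s,t}=\frac{\|\bar z_s\|}{\|\bar z_t\|}\,\Pi_tF_{t-1}\cdots F_s .$$

Up to the scalar factor, this is the map induced between the quotients by $\bar z_s$ and $\bar z_t$. Therefore $P_{u,t}P_{s,u}=P_{s,t}$. Within a stage or the leftover layers, its singular values lie in $[\frac14,4]$.

At kink layers we take $A_l=Q_l-I$. In the first half of each stage we will choose $A_l$ with $A_l\bar z_l=0$, $A_lV_l\subseteq V_l$ and $\|A_l\|\le\rho$. Elsewhere $A_l=0$. With these choices, $\bar z_l$ is the trajectory of the perturbed network on the input $\bar z_0$.

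Write any other trajectory as $z_l=c_l\bar z_l+\|\bar z_l\|w_l$, with $w_l\in V_l$. Suppose that

$$|c_l-1|\le\tfrac12,\qquad\|w_l\|<\tfrac14(nL)^{-2}.\tag{15}$$

By event 2, every unit of layer $l$ has the same sign as on the reference trajectory, except possibly the first unit of a kink layer. So $z_{l+1}=(I+\bar D_l)X_l$, plus the term $\varepsilon u_l|\langle u_l,X_l\rangle|$ at a kink layer.

At a kink layer, $\bar D_lu_l=0$. Hence $u_l=F_l\tilde u_l$ for the unit vector $\tilde u_l=Q_l^\top u_l\in V_l$. It follows that

$$w_{l+1}=\begin{cases}P_{l,l+1}\big(w_l+\varepsilon\tilde u_l|\langle\tilde u_l,w_l\rangle|\big)&\text{at a kink layer},\\ P_{l,l+1}(I+A_l)w_l&\text{otherwise}.\end{cases}\tag{16}$$

In both cases $|c_{l+1}-c_l|\le8\|w_l\|$.

### C.3 Simulating a planar map

Define maps of $\mathbb R^3$ by

$$\Psi(\xi,\zeta,a)=(\xi+\varepsilon|\xi|,\ \zeta,\ a),\qquad M_1(\xi,\zeta,a)=(\xi,\ \xi+\varepsilon\zeta,\ a),$$

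$$M_2(\xi,\zeta,a)=\big(2a+4(\zeta-\xi)/\varepsilon,\ \zeta/8,\ a\big).$$

The linear maps $M_1,M_2$ and their inverses have norm at most $CL$. Moreover $M_2\Psi M_1(\xi,\zeta,1)=(\Phi(\xi,\zeta),1)$, where

$$\Phi(\xi,\zeta)=\big(2+4(\zeta-|\xi|),\ (\xi+\varepsilon\zeta)/8\big).$$

We construct the remaining $A_l$ stage by stage, together with linear maps $\Theta_j:\mathbb R^3\to V_{2mj}$ whose singular values lie in $[1/(CL),CL]$. Let $\Theta_0$ be any isometry.

Consider stage $j$, with first layer $s=2mj$ and kink layer $l^*$. Choose an isometry $O:\mathbb R^3\to V_{l^*}$ whose first column is $\tilde u_{l^*}$. Let $V'\subseteq V_s$ be a subspace of dimension between 4 and 6 that contains the ranges of $\Theta_j$ and $P_{s,l^*}^{-1}O$. It exists because $n\ge5$.

Define a linear map $M$ of $V_s$ in three parts:

* On the range of $\Theta_j$, set $M\Theta_j=P_{s,l^*}^{-1}OM_1$.
* Between the orthogonal complements of the two ranges in $V'$, let $M$ be an isometry, oriented so that $\det M>0$.
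* On the orthogonal complement of $V'$, let $M$ be the identity.

Then $\|M^{\pm1}\|\le CL^2$. By the polar decomposition, $M=e^\Omega e^\Sigma$ with $\Omega$ skew-symmetric and $\Sigma$ symmetric. Both are supported on $V'$, with $\|\Omega\|\le\pi$ and $\|\Sigma\|\le C\lambda$. Splitting each exponential into about $m/2$ equal factors gives

$$M=(I+N_{s+m-1})\cdots(I+N_s),\qquad\operatorname{rank}N_l\le6,\qquad\|N_l\|\le C\lambda/m.$$

All partial products have norm at most $CL^2$. For $s\le l<s+m$, set $A_l=P_{s,l}N_lP_{s,l}^{-1}\Pi_l$. Then $\|A_l\|\le16C\lambda/m\le\rho$, provided that $C_1$ is large.

Finally, put $\Theta_{j+1}=P_{l^*,s+2m}\,O\,M_2^{-1}$. Its singular values satisfy the required bounds, with a constant independent of $j$.

Let $\sigma=(nL)^{-7}$, and suppose that $w_s=\sigma\Theta_j(\xi,\zeta,1)$. As long as (15) holds, (16) gives $w_l=P_{s,l}(I+N_{l-1})\cdots(I+N_s)w_s$ in the first half of the stage. It then gives

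$$w_{l^*}=\sigma\,OM_1(\xi,\zeta,1),\qquad w_{s+2m}=\sigma\,\Theta_{j+1}(\Phi(\xi,\zeta),1).$$

Now take the inputs

$$x(t)=\bar z_0+\tfrac12\sigma\,\Theta_0(t,0,1),\qquad t\in[-1,1],$$

which form a segment in the unit ball. Call $t$ *surviving* if $\Phi^j(t,0)$ lies in the rectangle $\mathcal R=[-1,1]\times[-\frac15,\frac15]$ for all $j\le d$.

For surviving $t$, induction over the layers gives $\|w_l\|\le CL^3\sigma$ and $|c_l-1|\le CL^4\sigma$. So (15) holds throughout when $L$ is large, and

$$w_L=\sigma P_{2md,L}\,\Theta_d\big(\Phi^d(t,0),1\big).$$

Recall that $f(x)=\gamma^LU_{L-1}z_L$. By event 4 and the bounds on $\Theta_d$, there is a vector $p$ with $\|p\|\le CL^2$ such that

$$\langle p,f(x(t))\rangle=\sigma\,\Phi^d(t,0)_1\qquad\text{for every surviving }t.\tag{17}$$

### C.4 Counting oscillations

We claim that for each $j$ there are $2^j$ disjoint closed subintervals of $[-1,1]$ with two properties. On each of them, the orbit of $(t,0)$ stays in $\mathcal R$ up to step $j$. At its two endpoints, $\Phi^j(t,0)_1$ takes the values $-1$ and $1$ in some order.

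The claim holds for $j=0$. Given such an interval for step $j$, there is an interior point at which $\Phi^j(t,0)_1=0$. At that point $\Phi^{j+1}(t,0)_1\ge\frac65$, while at both endpoints $\Phi^{j+1}(t,0)_1\le-\frac65$. On each side of the point there is therefore a closed subinterval on which this coordinate runs between $-1$ and $1$ without leaving $[-1,1]$. The two subintervals are disjoint. The second coordinate has magnitude at most $\frac18\cdot\frac65<\frac15$. This proves the claim.

Let $\hat f$ be a ReLU network within $(nL)^{-10}$ of $f$ on the unit ball. For large $L$ we have $CL^2(nL)^{-10}<\sigma$. By (17), the function $t\mapsto\langle p,\hat f(x(t))\rangle$ has strictly opposite signs at the endpoints of each of $2^d$ disjoint intervals. Its zero set thus has at least $2^d$ components. A linear piece meets at most one component, so the function has at least $2^d$ linear pieces.

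A hidden layer of width $w$ splits each linear piece into at most $w+1$ pieces. Hence $(w+1)^k\ge2^d$, and $d\ge c\rho L/\Lambda$ completes the proof. ∎
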